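\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{Always Collapsing, Never Settling:\\
The Long-Run Law of Policy Gradient with Tied Optimal Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which optimal policy does REINFORCE learn when several actions are equally
good? Its expected reward is known to converge for every constant step size,
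but this leaves the policy undetermined. We determine its long-run behavior
for a softmax policy over $K$ actions, of which $m\ge2$ are optimal. At a
typical time $t$, one optimal action holds all but $t^{-1+o(1)}$ of the
probability, yet the identity of this action changes forever. The number of
times a different action reaches probability $1-t^{-\beta}$ is almost surely
asymptotic to $\frac{m-1}{\beta K}\log\log t$. On the clock $\log\log t$, the
selected action converges to a Markov chain that jumps between any two optimal
actions at rate $1/K$, whatever the step size, gaps and initialization. The
policy therefore converges in law to a uniformly random optimal action. When
suboptimal actions are present, ties also change the exact almost-sure
convergence exponent from $1$ to $1/2$. The results hold for group-based
updates with noisy rewards, and state by state in finite-horizon Markov
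decision processes.
\end{abstract}

\section{Introduction}

Policy gradient methods train a stochastic policy on its own samples
\citep{williams}, and they are a standard tool for post-training language
models \citep{shao}. Often the best action is not unique: several moves win a
game, or several answers pass a verifier. The expected reward is then constant
on a whole face of the probability simplex. The learning dynamics alone decide
which optimal policy is produced, and hence how diverse its outputs are.

Convergence theory has mostly excluded this case. \citet{mei24} prove that
softmax REINFORCE solves a bandit with any constant step size if no two mean
rewards agree, and they pose the treatment of ties as an open question.
\citet{robertson} answer it for the expected reward, which still converges to
the optimum. They also observe that the policy need not converge to a single
action. Work on diversity approaches the policy directly. \citet{dang} give a
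collapse result for small step sizes, and \citet{ruiz} model sampling noise by
a Wright--Fisher diffusion that drifts toward fixation. \citet{shenfeld} argue
instead that on-policy training favors the optimal policy nearest to the
initial one. To our knowledge, the limiting law of the actual iterates, and
the rate at which they move between optimal actions, have remained open:
\begin{center}
\emph{When several actions are optimal, which one does stochastic policy
gradient select,\\ and for how long?}
\end{center}

We answer this question for the discrete-time algorithm, with any constant
step size and any initialization. The argument has two stages. We first show
that all but two logits stay near a common floor, which sinks like
$-K^{-1}\log t$. After division by $\log t$, the logits therefore move along
the edges of the optimal face. We then show that their drift on these edges is
asymptotically linear, which yields exact constants.

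We contribute the following.
\begin{itemize}
\item \textbf{The geometry of collapse.} We locate all but the two largest
logits up to $O(\log\log t)$, and show that only $(\log t)^{2+o(1)}$ of the
first $t$ samples differ from the greedy action (Theorem~\ref{thm:shape}).
\item \textbf{An exact law for takeovers.} We prove a strong law for the
number of changes of the dominant action, and deduce the exact almost-sure
convergence exponent under ties (Theorem~\ref{thm:takeover}).
\item \textbf{The limiting distribution of the policy.} We identify the Markov
chain followed by the selected action. Its limiting law is uniform on the
optimal actions (Theorem~\ref{thm:law}).
\item \textbf{An extension to sequential decisions.} The same laws hold at
every reachable state of positive value in a finite-horizon MDP with
nonnegative rewards (Theorem~\ref{thm:mdp}).
\end{itemize}

\textbf{Further related work}: Appendix~\ref{app:related} compares these
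results with earlier ones and credits the techniques we borrow.

\section{Preliminaries}

\subsection{Problem setup}

\paragraph{Actions.} There are $K\ge2$ actions. Action $a$ returns a bounded
random reward with mean $\mu(a)$ and gap $\Delta(a)=\max_b\mu(b)-\mu(a)$. The
optimal set is $S=\{a:\Delta(a)=0\}$. We write $m=|S|$ and $\kappa=1-m/K$.

\paragraph{Policy.} At time $t$ the logits are $\theta_t\in\R^K$, and
\[
\pi_t(a)=e^{\theta_t(a)}/Z_t,\qquad Z_t=\sum_be^{\theta_t(b)}.
\]
The initial logits are deterministic, and we shift them to have sum zero. The
\emph{greedy action} $\hat A_t$ maximizes $\pi_t$, with ties broken by index.
We measure suboptimality and diversity by
\[
r_t=\inner{\pi_t}{\Delta},\qquad q_t=1-\pi_t(\hat A_t),\qquad
Q_t=\sum_{s<t}q_s .
\]

\textit{Notation.} The history before step $t$ is $\cF_t$, and
$\E_t=\E[\,\cdot\mid\cF_t]$. For a process $Y$ we write
$\dd Y_t=Y_{t+1}-Y_t$, and we set $\delta_t=\dd\theta_t$. The coordinate
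vectors are $e_a$. Constants $c,C>0$ are deterministic and may change between
lines. The symbols $O$, $o$, $\asymp$, $\sim$ and the phrase ``for large $t$''
are meant along almost every path, so their implied constants may be random.

\subsection{Learning rules}\label{sec:rules}

Fix any $\eta>0$. REINFORCE draws $A\sim\pi_t$ and observes its reward $R$. A
group rule draws $n\ge2$ independent actions $A_i\sim\pi_t$, with rewards
$R_i$ of average $\bar R$. The updates are
\begin{align}
\delta_t&=\eta(R-B_t)(e_A-\pi_t)&&\text{(REINFORCE)},\label{eq:reinforce}\\
\delta_t&=\frac{\eta f}{n}\sum_{i=1}^n(R_i-\bar R)(e_{A_i}-\pi_t)
&&\text{(group rule)}.\label{eq:group}
\end{align}
The baseline $B_t$ is $\cF_t$-measurable and uniformly bounded. The choice
$f=1$ is a multiple of the leave-one-out estimator \citep{kool}. For rewards
in $\{0,1\}$ we also allow $f=(\bar R(1-\bar R))^{-1/2}$, with $\delta_t=0$ if
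all rewards agree. This is on-policy GRPO without a KL penalty \citep{shao}.

We say that \emph{noise persists} if every optimal reward has positive
variance, or if the rule is \eqref{eq:reinforce} with $B_t=0$ and no optimal
reward is almost surely zero. The second case includes plain REINFORCE with a
deterministic verifier.

Our proofs use only three properties, with constants $0<c_0\le C_0$.
\begin{enumerate}
\item[(A1)] \emph{(On-policy steps)} $\sum_a\delta_t(a)=0$,
$|\delta_t(a)|\le C_0$, and $\E_t|\delta_t(a)|\le C_0\pi_t(a)$.
\item[(A2)] \emph{(Gradient drift)}
$\E_t\delta_t(a)=\eta_t\pi_t(a)(\mu_t(a)-\inner{\pi_t}{\mu_t})$ for some
$\cF_t$-measurable $\eta_t\in[c_0,C_0]$ and $\mu_t\in\R^K$. Almost surely
$\mu_t\to\mu$, and
\[
\sum_{s<t}\omega_s=O(\log(2+Q_t)),\qquad
\omega_t:=\sum_a\pi_t(a)(1-\pi_t(a))\,|\mu_t(a)-\mu(a)|.
\]
\item[(A3)] \emph{(Persistent noise)} For large $t$,
$\E_t(\delta_t(a)-\delta_t(b))^2\ge c_0\pi_t(a)$ whenever $a\in S$,
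$\pi_t(a)\le1/2$ and $b\ne a$.
\end{enumerate}
By Lemma~\ref{lem:rules}, both rules satisfy (A1) and (A2) with $\mu_t=\mu$,
and they satisfy (A3) when noise persists. For REINFORCE, $\eta_t=\eta$.
Varying means $\mu_t$ are needed only for MDPs.

\subsection{Takeovers}

Fix $\beta\in(0,1)$. At a time $t>2^{1/\beta}$, call $a$ \emph{dominant} if
$\pi_t(a)\ge1-t^{-\beta}$. At most one action is dominant. The
\emph{incumbent} $I_t$ is the action that was most recently dominant at or
before time $t$; until there is one, $I_t$ is an arbitrary fixed action. The
number of \emph{takeovers} is
\[
N_t=\#\{s<t:I_{s+1}\ne I_s\}.
\]
A takeover is thus a passage from one nearly deterministic policy to another.

\section{Main Results}

We first describe where the logits can be (Theorem~\ref{thm:shape}). We then
count their passages between optimal actions (Theorem~\ref{thm:takeover}) and
find their law at large fixed times (Theorem~\ref{thm:law}). Last, we carry
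these results over to MDPs (Theorem~\ref{thm:mdp}).

\subsection{Collapse: a common floor for the logits}

\begin{theorem}[Geometry of collapse]\label{thm:shape}
Assume \emph{(A1)--(A3)}. Then, almost surely:
\begin{enumerate}
\item[\emph{(i)}] \emph{(floor)} Every action satisfies
$\theta_t(a)\ge-K^{-1}\log t-O(\log\log t)$. Moreover,
\[
\theta_t(a)=-K^{-1}\log t+O(\log\log t)
\]
if $a$ is suboptimal or is not among the two most probable actions at time $t$.
\item[\emph{(ii)}] \emph{(suboptimality)}
$\sum_{s<t}\eta_sr_s=(\kappa+o(1))\log t$ and $r_t\le t^{-1/2+o(1)}$.
\item[\emph{(iii)}] \emph{(diversity)} $Q_t\le(\log t)^{2+o(1)}$, with
equality if $m\ge2$.
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:shape} for the proof.

An optimal action outside the top two sits at the same level as a suboptimal
one. In particular, the third largest probability is at most $t^{-1/2+o(1)}$,
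so the policy eventually stops mixing three actions, however many are optimal.
If $m=1$, part (i) locates every logit and gives $r_t=t^{-1+o(1)}$. If
$m\ge2$, the second largest logit remains free, and we now follow it.

\subsection{Takeovers: a strong law on the clock $\log\log t$}

\begin{theorem}[Takeover law]\label{thm:takeover}
Assume \emph{(A1)--(A3)} and $m\ge2$, and fix $\beta\in(0,1)$. Then, almost
surely:
\begin{enumerate}
\item[\emph{(i)}] \emph{(number of takeovers)}
\[
\lim_{t\to\infty}\frac{N_t}{\log\log t}=\frac{m-1}{\beta K}.
\]
\item[\emph{(ii)}] \emph{(recurrence)} Every optimal action is dominant
infinitely often.
\item[\emph{(iii)}] \emph{(exact exponents)} If $m<K$, then
\[
\limsup_{t\to\infty}\frac{\log r_t}{\log t}=-\frac12,\qquad
\liminf_{t\to\infty}\frac{\log r_t}{\log t}=-1.
\]
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:takeover} for the proof.

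The limit in (i) depends on the bandit only through $m$ and $K$. Part (iii)
shows that a takeover has a cost, although it exchanges two equally good
actions. A lone leader stands $\log t$ above the floor. The logits have sum
zero, so two competing leaders stand only $\frac12\log t$ above it, and the
suboptimal actions regain probability $t^{-1/2+o(1)}$. No almost-sure
last-iterate bound $O(t^{-p})$ with $p>1/2$ can therefore hold when $2\le m<K$.

\subsection{Selection: the initial policy is forgotten}

\begin{theorem}[Limiting law]\label{thm:law}
Assume \emph{(A1)--(A3)} and $m\ge2$.
\begin{enumerate}
\item[\emph{(i)}] \emph{(collapse at fixed times)} $\log q_t/\log t\to-1$ in
probability.
\item[\emph{(ii)}] \emph{(transition law)} Let $s_n\le t_n$ be deterministic
times with $s_n\to\infty$ and $\log t_n/\log s_n\to\nu\in[1,\infty)$. For
every $a\in S$,
\[
\Prob(\hat A_{t_n}=a\mid\cF_{s_n})-\frac1m
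-\nu^{-m/K}\Bigl(\indic{\hat A_{s_n}=a}-\frac1m\Bigr)\longrightarrow0
\quad\text{in }L^1 .
\]
\item[\emph{(iii)}] \emph{(uniform selection)} For every $\theta_0$, the
policy $\pi_t$ converges in distribution to $e_I$, where $I$ is uniform on $S$.
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:law} for the proof.

With $\nu=e^x$, part (ii) is the time-$x$ transition law of the Markov chain on
$S$ that jumps from each action to each other action at rate $1/K$. By (ii) and
(iii), the process $x\mapsto\hat A_{\lfloor t^{e^x}\rfloor}$ converges to the
stationary version of this chain in finite-dimensional distributions. The
action selected at time $t$ is therefore retained at time $2t$ with probability
tending to one. At time $t^2$ it has been replaced with probability tending to
$(1-1/m)(1-2^{-m/K})$.

Among optimal policies, the one closest to $\pi_0$ in KL divergence is
$\pi_0(\cdot\mid S)$. It is not the limit of the sampled algorithm. Unless it
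is uniform, it is not the limit of $\E\pi_t$ either.

\subsection{From bandits to Markov decision processes}

Consider a finite-horizon MDP with finitely many states and actions, and
bounded nonnegative rewards. The state includes the step index, so an episode
visits each state at most once. Each state $x$ has at least two actions and its
own logits $\theta^x$. After an episode, REINFORCE adds
$\eta G(e_A-\pi(\cdot\mid x))$ to the logits of each visited state $x$, where
$A$ is the action taken there and $G$ is the return from $x$ onward. Let $V^*$
and $\mu^*(x,a)$ be the optimal state and action values. A state is
\emph{reachable} if some policy visits it with positive probability.

\begin{theorem}[State-wise laws]\label{thm:mdp}
For every $\eta>0$, each reachable state is almost surely visited infinitely
often. If $x$ is reachable and $V^*(x)>0$, then its logits, indexed by the
number of earlier visits to $x$, satisfy \emph{(A1)--(A3)} with
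$\mu=\mu^*(x,\cdot)$. Hence Theorems~\ref{thm:shape}--\ref{thm:law} apply at
$x$, with $K$ and $m$ its numbers of actions and of optimal actions.
\end{theorem}
\noindent See Appendix~\ref{app:mdp} for the proof.

The new difficulty is that ties hold only in the limit. A rarely chosen optimal
action may lead to poorly trained states, and so look worse than the incumbent.
We show that this handicap moves the logits by only $O(\log\log t)$ in total.

\section{Conclusion}

With tied optimal actions and persistent noise, softmax policy gradient is
nearly deterministic at almost all times, but never commits to one action. Its
choice follows an explicit Markov chain on the clock $\log\log t$, whose rates
depend only on the number of actions.

\paragraph{Limitations.} The results are asymptotic and concern tabular logits
with a constant step size. Since $\log\log t$ grows very slowly, a practical
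run may show no late takeover and may depend strongly on its initialization.
Theorem~\ref{thm:mdp} does not give the joint law across states. Some noise
condition is necessary, as Appendix~\ref{app:fixation} shows.

\appendix
\numberwithin{equation}{section}

\section{Literature Review}\label{app:related}

\paragraph{Convergence and regret.} Without ties, \citet{mei23} prove
convergence for a small constant step size, and \citet{mei24} prove convergence
and a pathwise logarithmic regret bound for any constant step size.
\citet{baudry}, \citet{lata,latb} and \citet{jia} study how expected regret
depends on the step size. The closest work is \citet{robertson}, which allows
ties and finite-horizon MDPs. For REINFORCE, infinite exploration and
convergence of the value (Lemma~\ref{lem:value} and the first sentence of
Theorem~\ref{thm:mdp}) are due to them, as is the observation that the policy
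need not settle. We include short proofs of the first two facts because we need
them under (A1) and (A2).

\paragraph{Diversity among correct answers.} \citet{dang} analyze collapse in
a bandit with several correct actions and one wrong action. \citet{lochab}
explain collapse through an analogy with P\'olya urns, and \citet{ruiz} through
a diffusion on the simplex. Our results show that collapse need not mean
fixation, and they quantify both the collapse and the later movement.

\paragraph{Techniques.} Comparing cumulative drift with martingale noise is the
method of \citet{mei23,mei24}. The conserved sum of logits and the potential
$e^{-\theta(a)}$ are used by \citet{lata} and \citet{jia} to bound logits from
below. For two reward classes, the drift of the class logit in
\eqref{eq:class} appears in \citet[Theorem~1]{liang}. They also compute the
within-class variance of one sampled step from a class-uniform policy, a
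version of our check of (A3). The telescoping in \eqref{eq:telescope} is a
variant of Doob's upcrossing argument.

\section{Supporting lemmas}

Write $\rho_t=\eta_tr_t$ and $L_t=2+\max_{s\le t}\norm{\theta_s}_\infty$. The
greedy action's increment is minus the sum of the other increments, so (A1)
gives
\begin{equation}\label{eq:size}
\E_t\norm{\delta_t}_1\le2C_0q_t,\qquad \E_t\norm{\delta_t}_1^2\le Cq_t.
\end{equation}
Writing the drift in (A2) as
$\eta_t\sum_{b\ne a}\pi_t(a)\pi_t(b)(\mu_t(a)-\mu_t(b))$ gives
\begin{equation}\label{eq:drift}
\E_t\delta_t(a)=\pi_t(a)(\rho_t-\eta_t\Delta(a))+z_t(a),\qquad
\norm{z_t}_1\le2C_0\omega_t .
\end{equation}
In particular, $\norm{\E_t\delta_t}_1\le2\rho_t+\norm{z_t}_1$.

\begin{lemma}[The learning rules]\label{lem:rules}
Rules \eqref{eq:reinforce} and \eqref{eq:group} satisfy \emph{(A1)} and
\emph{(A2)} with $\mu_t=\mu$. If noise persists, they satisfy \emph{(A3)}.
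\end{lemma}
\begin{proof}
For \eqref{eq:reinforce}, the increments sum to zero and
$|\delta_t(a)|\le C(\indic{A=a}+\pi_t(a))$, which gives (A1). Taking the
expectation gives (A2) with $\eta_t=\eta$. If $A=a$ and $\pi_t(a)\le1/2$, then
$|\delta_t(a)-\delta_t(b)|\ge\eta|R-B_t|/2$, which gives (A3).

For \eqref{eq:group}, the centered rewards sum to zero, so
\begin{equation}\label{eq:pairs}
\delta_t=\frac{\eta f}{n}\sum_i(R_i-\bar R)e_{A_i}
=\frac{\eta f}{n^2}\sum_{i<j}(R_i-R_j)(e_{A_i}-e_{A_j}).
\end{equation}
The first form gives (A1). In the second, coordinate $a$ of each summand has
mean $2\pi_t(a)(\mu(a)-\inner{\pi_t}{\mu})$, which gives (A2) when $f=1$. For
GRPO, a summand vanishes unless $R_i+R_j=1$. Its factor $f$ may therefore be
evaluated at $\bar R=(1+\sum_{k\ne i,j}R_k)/n$. This factor is independent of
samples $i,j$ given $\cF_t$ and lies in $[2,n]$, so (A2) again holds.

For (A3), let $a'$ be the most probable action other than $a$. The event
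$A_1=a$, $A_2=\dots=A_n=a'$ has probability at least $\pi_t(a)(2K)^{1-n}$. On
it, $\delta_t=\delta_t(a)(e_a-e_{a'})$, so
$|\delta_t(a)-\delta_t(b)|\ge|\delta_t(a)|$. Given this event, the second
moment of $\delta_t(a)$ depends only on $(a,a')$. It is positive because $R_1$
is nonconstant and independent of the other rewards.
\end{proof}

\begin{lemma}[Martingale estimates]\label{lem:mart}
Let $g_t\ge0$ be adapted, let $G_t=\sum_{s<t}g_s$, and fix $\eps>0$.
\begin{enumerate}
\item[\emph{(a)}] A martingale with square-integrable increments satisfies
$M_t=O(1+\langle M\rangle_t^{1/2+\eps})$, where
$\langle M\rangle_t=\sum_{s<t}\E_s(\dd M_s)^2$. Hence, for
$\cF_{s+1}$-measurable $X_s\in[0,C]$, we have
$1+\sum_{s<t}X_s\asymp1+\sum_{s<t}\E_sX_s$.
\item[\emph{(b)}] If $M$ is a martingale with $|\dd M_t|\le C$ and
$\E_t(\dd M_t)^2\le Cg_t$, then
\[
\max_{s\le t}\bigl\{|M_t-M_s|-\eps(G_t-G_s)\bigr\}=O(\log(2+G_t)).
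\]
\item[\emph{(c)}] Let $Y$ be adapted with $|\dd Y_t|\le C$, and let $y_0$ be a
constant. Suppose that $\E_t\dd Y_t\le-cg_t$ and $\E_t|\dd Y_t|\le Cg_t$ for
all large $t$ with $Y_t\ge y_0$. Then $Y_t^+=O(\log(2+G_t))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is the standard strong law. The martingale with increments
$\dd M_s/(1+\langle M\rangle_{s+1})^{1/2+\eps}$ is bounded in $L^2$, hence
almost surely bounded, and summation by parts gives the estimate. For the
second claim, the martingale $\sum(X_s-\E_sX_s)$ has bracket at most
$C\sum\E_sX_s$.

(b) For small $\lambda>0$ we have
$\E_te^{\pm\lambda\dd M_t}\le1+C\lambda^2g_t\le e^{\lambda\eps g_t}$. For
integers $k\ge0$ let $\tau_k=\inf\{t:G_t\ge k\}$ and
\[
U_k=\sup_{t\ge\tau_k}\{|M_t-M_{\tau_k}|-\eps(G_t-G_{\tau_k})\},
\]
with $U_k=0$ if $\tau_k=\infty$. The maximal inequality for nonnegative
supermartingales gives $\Prob(U_k>y)\le2e^{-\lambda y}$. By Borel--Cantelli,
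$U_k=O(\log(2+k))$. For $s\le t$ take $k=\lfloor G_s\rfloor$. Then
$\tau_k\le s$ and $G_s-G_{\tau_k}\le1$, so
$|M_t-M_s|\le2U_k+2\eps+\eps(G_t-G_s)$.

(c) Let $M$ have increments
$\indic{\E_t|\dd Y_t|\le Cg_t}(\dd Y_t-\E_t\dd Y_t)$, and let the hypothesis
hold from time $t_0$ on. If $t\ge t_0$ and $Y_t\ge y_0$, take the smallest
$s\ge t_0$ such that $Y\ge y_0$ throughout $[s,t]$. Then
$Y_s\le\max(Y_{t_0},y_0+C)$ and $Y_t\le Y_s-c(G_t-G_s)+M_t-M_s$. Apply (b) with
$\eps=c$.
\end{proof}

\begin{lemma}[Exploration and convergence of the value]\label{lem:value}
Under \emph{(A1)}, $\sum_t\pi_t(a)=\infty$ almost surely for every $a$. Under
\emph{(A1)} and \emph{(A2)}, $\pi_t(S)\to1$ and $\sum_{s<t}\rho_s=O(L_t)$. If
also $m<K$, then $\sum_{a\in S}\theta_t(a)\to\infty$.
\end{lemma}
\begin{proof}
The negative part $\theta_t(b)^-$ can change only if $\theta_t(b)\le C_0$, and
then $\pi_t(b)\le e^{C_0}/Z_t$. Hence, for a constant $C_1$,
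\begin{equation}\label{eq:negative}
\sum_b\E_t\bigl|\dd(\theta_t(b)^-)\bigr|\le C_1/Z_t .
\end{equation}
Suppose $\sum_t\pi_t(a)<\infty$. By Lemma~\ref{lem:mart}(a), $\theta_t(a)$
converges, so $\sum_t1/Z_t<\infty$. By \eqref{eq:negative} and the same lemma,
all logits are bounded below. They sum to zero, so they are bounded. Then
$\inf_t\pi_t(a)>0$, a contradiction.

The other claims are trivial if $m=K$, so let $m<K$. Put
$g_t=\pi_t(S)(1-\pi_t(S))$ and $G_t=\sum_{s<t}g_s$. The log-odds of $S$ have
bounded increments. If $G_\infty$ were finite, they would therefore tend to
$+\infty$ or to $-\infty$, and either $1-\pi_t(S)$ or $\pi_t(S)$ would be
summable. Thus $G_\infty=\infty$.

Let $X_t=\sum_{a\in S}\theta_t(a)$. By (A1), $\E_t|\dd X_t|\le2C_0g_t$. For a
constant $c_1>0$ and large $t$,
\begin{equation}\label{eq:class}
\E_t\dd X_t=\eta_t\sum_{a\in S,\,b\notin S}
\pi_t(a)\pi_t(b)(\mu_t(a)-\mu_t(b))\ge c_1g_t .
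\end{equation}
Lemma~\ref{lem:mart}(a) gives $X_t\ge c_1G_t/2$ for large $t$, so
$X_t\to\infty$.

Now let
$\Phi_t=\sum_{b\notin S}\theta_t(b)^+=-X_t+\sum_{b\notin S}\theta_t(b)^-$. When
$X_t,\Phi_t>0$,
\[
Z_tg_t\ge\tfrac12Z_t\min\{\pi_t(S),1-\pi_t(S)\}
\ge\tfrac12e^{\min(X_t,\Phi_t)/K}.
\]
So $C_1/Z_t\le c_1g_t/2$ whenever $t$ is large and $\Phi_t$ exceeds a suitable
constant. By \eqref{eq:negative} and \eqref{eq:class}, Lemma~\ref{lem:mart}(c)
applies and gives $\Phi_t=O(\log(2+G_t))$. Therefore
$1-\pi_t(S)\le Ke^{\Phi_t-X_t/K}\to0$. Finally, $\rho_t=O(g_t)$ and
$G_t=O(L_t)$.
\end{proof}

\begin{lemma}[Diversity is bounded by the size of the logits]\label{lem:energy}
Under \emph{(A1)--(A3)}, $Q_t=O(L_t^{2+\eps})$ for every $\eps>0$.
\end{lemma}
\begin{proof}
The second most probable action has probability in $[q_t/K,1/2]$. If it is
optimal, (A3) gives $\E_t\norm{\delta_t}_2^2\ge cq_t$ for large $t$. Otherwise
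$\rho_t\ge cq_t$. By Lemma~\ref{lem:value},
$Q_t=O(L_t+\sum_{s<t}\E_s\norm{\delta_s}_2^2)$. Next,
\[
\norm{\theta_t}_2^2-\norm{\theta_0}_2^2
=2\sum_{s<t}\inner{\theta_s}{\E_s\delta_s}
+\sum_{s<t}\E_s\norm{\delta_s}_2^2+M_t,
\]
where $M$ is a martingale with $\langle M\rangle_t\le CL_t^2Q_t$ by
\eqref{eq:size}. Using \eqref{eq:drift}, (A2) and
Lemmas~\ref{lem:mart}(a) and~\ref{lem:value}, we obtain for every $\eps'>0$
\[
Q_t=O\bigl(L_t^2+L_t\log(2+Q_t)+(L_t^2Q_t)^{1/2+\eps'}\bigr).
\]
The middle term is absorbed by the other two. Solving for $Q_t$ with $\eps'$
small gives the claim.
\end{proof}

For a nonempty set $J$ of actions, define
\[
\ell^J_t=\log\sum_{a\in J}e^{-\theta_t(a)},\qquad
\gamma^J_t=e^{-\ell^J_t}/Z_t .
\]
Thus $-\ell^J_t$ is a soft minimum of the logits in $J$. Call $J$
\emph{sinking} if $J\not\subseteq S$ or $|J|\ge3$.

\begin{lemma}[Drift of soft minima]\label{lem:softmin}
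Under \emph{(A1)--(A3)}, $|\dd\ell^J_t|\le C_0$ and
$\E_t|\dd\ell^J_t|\le C\gamma^J_t$. If $J$ is sinking, then
$\E_t\dd\ell^J_t\ge c\gamma^J_t$ for large $t$.
\end{lemma}
\begin{proof}
We drop the index $t$ from $\theta,\pi,\delta,\ell^J,\gamma^J$. The weights
$p(a)=e^{-\theta(a)-\ell^J}$ form a probability vector on $J$, and
\begin{equation}\label{eq:balance}
p(a)\pi(a)=\gamma^J\qquad\text{for every }a\in J.
\end{equation}
In direction $\delta$, the first derivative of $\ell^J$ is
$-\sum_{a\in J}p(a)\delta(a)$ and the second is the variance of $\delta$ under
$p$. Between $\theta$ and $\theta+\delta$, each weight changes by a factor of
at most $e^{2C_0}$. Hence $|\dd\ell^J|\le C_0$ and
$|\dd\ell^J|\le C\sum_{a\in J}p(a)|\delta(a)|$. The second bound of the lemma
now follows from (A1) and \eqref{eq:balance}. Taylor's theorem also gives
\begin{equation}\label{eq:taylor}
\dd\ell^J\ge-\sum_{a\in J}p(a)\delta(a)
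+\frac{e^{-4C_0}}2\sum_{\{a,b\}\subseteq J}p(a)p(b)(\delta(a)-\delta(b))^2 .
\end{equation}
By \eqref{eq:balance} and Lemma~\ref{lem:value}, the first term has conditional
mean
\[
\eta_t\gamma^J\sum_{a\in J}\bigl(\inner{\pi}{\mu_t}-\mu_t(a)\bigr)
=\eta_t\gamma^J\Bigl(\sum_{a\in J}\Delta(a)+o(1)\Bigr).
\]
This proves the claim if $J\not\subseteq S$. Otherwise $J\subseteq S$ and
$|J|\ge3$. Let $b$ and $a$ be the least and second least probable actions in
$J$. Then $p(b)\ge1/K$ and $\pi(a)\le1/2$. By (A3), the summand for $\{a,b\}$
in \eqref{eq:taylor} has conditional mean at least
$c_0p(b)p(a)\pi(a)\ge c_0\gamma^J/K$. This dominates the first term, whose mean
is $o(\gamma^J)$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

In Steps 1--3 we exclude the case $K=m=2$, so the set of all actions is
sinking. We omit the superscript $J$ for this set, and write
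$\Gamma^J_t=\sum_{s<t}\gamma^J_s$.

\paragraph{Step 1: all sinking sets have comparable clocks.}
By Lemmas~\ref{lem:softmin} and~\ref{lem:mart}(b), every sinking $J$ satisfies,
uniformly in $s\le t$,
\begin{equation}\label{eq:window}
c(\Gamma^J_t-\Gamma^J_s)-O(\log(2+\Gamma^J_t))
\le\ell^J_t-\ell^J_s
\le C(\Gamma^J_t-\Gamma^J_s)+O(\log(2+\Gamma^J_t)).
\end{equation}
The logits sum to zero and are at least $-\ell_t$, so
$\norm{\theta_t}_\infty/K\le\ell_t\le\norm{\theta_t}_\infty+\log K$. If
$\Gamma_\infty$ were finite, \eqref{eq:window} would make the logits bounded.
Then $\gamma_t$ would be bounded away from zero, a contradiction. So
$\Gamma_t\to\infty$. Since $\Gamma^J_t\ge\Gamma_t$ and $\ell^J_t\le\ell_t$,
taking $s=0$ in \eqref{eq:window} gives
\begin{equation}\label{eq:clocks}
\Gamma^J_t\asymp\Gamma_t\asymp\ell_t\asymp L_t\longrightarrow\infty .
\end{equation}

\paragraph{Step 2: at most two actions are far above the floor.}
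For sinking $J$ let $D_t=\ell_t-\ell^J_t\ge0$, so that
$\gamma_t=e^{-D_t}\gamma^J_t$. For large $t$, Lemma~\ref{lem:softmin} gives
\[
\E_t\dd D_t\le(Ce^{-D_t}-c)\gamma^J_t,\qquad \E_t|\dd D_t|\le C\gamma^J_t .
\]
By Lemma~\ref{lem:mart}(c) and \eqref{eq:clocks}, $D_t=O(\log L_t)$.

Define the heights $y_t(a)=\theta_t(a)+\ell_t$. They are nonnegative, they sum
to $K\ell_t$, and $\pi_t(a)=\gamma_te^{y_t(a)}$. If $J=\{a\}$ with $a\notin S$,
then $y_t(a)=D_t$. If $|J|=3$, then $\min_{a\in J}y_t(a)\le D_t+\log3$. There
are finitely many sets $J$. Hence all suboptimal heights, and all heights other
than the two largest, are $O(\log L_t)$.

\paragraph{Step 3: the depth of the floor.}
By \eqref{eq:window}, $\ell_s\le\ell_t+O(\log L_t)$ for all $s\le t$. Also
$1=\sum_a\pi_s(a)\le K\gamma_se^{K\ell_s}$. Summing over $s<t$ gives
$t\le K\Gamma_t\exp(K\ell_t+O(\log L_t))$, that is,
\[
\log t\le K\ell_t+O(\log L_t).
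\]
For the converse, take the largest $s$ with $\Gamma_t-\Gamma_s\ge1$. Since
$\gamma_s\le1$, we have $\Gamma_t-\Gamma_s\le2$. By \eqref{eq:window},
$\ell_j\ge\ell_t-O(\log L_t)$ for $s\le j<t$. The quantity $q_j$ is at least
the product of the two largest probabilities, so Step 2 gives
$q_j\ge\gamma_j^2\exp(K\ell_t-O(\log L_t))$. By Cauchy--Schwarz,
\[
1\le\Bigl(\sum_{s\le j<t}\gamma_j\Bigr)^2
\le t\,Q_t\exp\bigl(-K\ell_t+O(\log L_t)\bigr).
\]
Lemma~\ref{lem:energy} now gives $K\ell_t\le\log t+O(\log L_t)$. Together with
\eqref{eq:clocks}, the two bounds show that $L_t\asymp\log t$ and
$K\ell_t=\log t+O(\log\log t)$. Part (i) follows from
$\theta_t(a)=y_t(a)-\ell_t$ and Step 2.

\paragraph{Step 4: the case $K=m=2$.}
Let $W_t=\cosh(2\theta_t(1))$. Then $q_t\le2\pi_t(1)\pi_t(2)\le1/W_t$ and
$|\dd W_t|\le CW_t\norm{\delta_t}_1$. By \eqref{eq:size}, $\E|\dd W_t|\le C$,
so $\E\max_{s\le t}W_s\le W_0+Ct$. Markov's inequality and Borel--Cantelli
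along $t=2^k$ give $W_t=O(t\log^2t)$. Thus
$|\theta_t(a)|\le\frac12\log t+O(\log\log t)$, which is all that (i) asserts
here. In particular, $L_t=O(\log t)$ in every case.

\paragraph{Step 5: suboptimality and diversity.}
For $a\notin S$, the drift of $\theta_t(a)$ is
$-\eta_t\pi_t(a)(\Delta(a)+o(1))$ and its conditional variance is at most
$C\pi_t(a)$. By Lemmas~\ref{lem:mart}(a) and~\ref{lem:value} and part (i),
\[
\sum_{s<t}\eta_s\pi_s(a)\Delta(a)\sim-\theta_t(a)\sim K^{-1}\log t.
\]
Summing over $a\notin S$ gives the first claim of (ii). By (i) and the zero
sum, the largest logit is at least $(\frac12-\frac1K-o(1))\log t$. This gives
the second claim.

The upper bound in (iii) follows from Lemma~\ref{lem:energy}. It implies that
some $s\in[t/2,t]$ has $q_s\le t^{-1+o(1)}$. By (i), the largest logit at time
$s$ is at most $(1-\frac1K+o(1))\log t$. Every other logit is therefore at most
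$-(\frac1K-o(1))\log t$. If $m\ge2$, one of these belongs to an optimal action.
By \eqref{eq:drift} and (A2), its cumulative drift is at least
$-O(\log\log t)$. By \eqref{eq:size}, its martingale part has bracket at most
$CQ_t$. Lemma~\ref{lem:mart}(a) gives $\log t=O(Q_t^{1/2+\eps})$ for every
$\eps>0$, which is the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:takeover}}\label{app:takeover}

\paragraph{Step 1: rescaling the logits.}
Let $\lambda_t=\rho_t/\kappa$ if $m<K$, and $\lambda_t=1/(t+1)$ if $m=K$. In
both cases $\lambda_t$ is bounded and $\cF_t$-measurable, and
$\rho_t=\kappa\lambda_t$. Define
\[
\Lambda_t=1+\sum_{s<t}\lambda_s,\qquad
h_t=\frac{\lambda_t}{\Lambda_{t+1}},\qquad
H_t=\sum_{s<t}h_s,\qquad
u_t(a)=\frac{\theta_t(a)}{\Lambda_t}+\frac1K .
\]
Then $\Lambda_t\sim\log t$, by Theorem~\ref{thm:shape}(ii) when $m<K$. Since
$1-h_t=\Lambda_t/\Lambda_{t+1}$ and $h_t\to0$, we have $H_t\sim\log\log t$. The
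coordinates of $u_t$ sum to one, so Theorem~\ref{thm:shape}(i) gives
\begin{equation}\label{eq:edges}
\operatorname{dist}\Bigl(u_t,\ \bigcup_{a,b\in S}[e_a,e_b]\Bigr)\longrightarrow0,
\end{equation}
where $[e_a,e_b]$ is a line segment. Direct calculation gives
\begin{equation}\label{eq:du}
\dd u_t(a)=\frac{\delta_t(a)}{\Lambda_{t+1}}-h_t\Bigl(u_t(a)-\frac1K\Bigr),
\end{equation}
so $\dd u_t\to0$. For $a\in S$, substituting \eqref{eq:drift} and
$\kappa=1-m/K$ yields
\begin{equation}\label{eq:linear}
\E_t\dd u_t(a)=-\frac mKh_t\Bigl(u_t(a)-\frac1m\Bigr)+\xi_t(a),\qquad
\xi_t(a):=\kappa h_t(\pi_t(a)-u_t(a))+\frac{z_t(a)}{\Lambda_{t+1}} .
\end{equation}

\paragraph{Step 2: the clock $H_t$ runs only near the vertices.}
Let $\zeta_t=1-\max_au_t(a)$. By \eqref{eq:edges},
$-o(1)\le\zeta_t\le\frac12+o(1)$, the second largest coordinate of $u_t$ is
$\zeta_t+o(1)$, and the suboptimal coordinates are $o(1)$. Hence
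\begin{equation}\label{eq:exponents}
q_t=t^{-1+2\zeta_t+o(1)},\qquad\text{and if $m<K$,}\qquad
r_t=t^{-1+\zeta_t+o(1)} .
\end{equation}
For either definition of $\lambda_t$, it follows that
$\lambda_t\le t^{-\eps/2}q_t$ when $t$ is large and $\zeta_t>\eps$. Since
$Q_t=O(\log^3t)$, summing over dyadic blocks shows that
$\sum_{t\ge1}t^{-\eps/2}q_t<\infty$. Now put
\[
\chi_t=\norm{u_t-e_{\hat A_t}}_\infty+\norm{\pi_t-e_{\hat A_t}}_\infty .
\]
This sequence is bounded. By \eqref{eq:edges} and \eqref{eq:exponents}, if
$\zeta_t\le\eps<1/4$ and $t$ is large, then $\chi_t\le2\eps$. Therefore
\begin{equation}\label{eq:vertices}
\sum_th_t\indic{\chi_t>\eps}<\infty\qquad\text{for every }\eps>0 .
\end{equation}
On the block $2^k\le\log t<2^{k+1}$, the terms $\norm{z_t}_1$ sum to $O(k)$ by
(A2), while $\Lambda_t\asymp2^k$. Thus
\begin{equation}\label{eq:errors}
\sum_t\frac{\norm{z_t}_1}{\Lambda_{t+1}}<\infty,\qquad
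|\xi_t(a)|\le h_t\chi_t+\frac{\norm{z_t}_1}{\Lambda_{t+1}} .
\end{equation}
In particular, $\sum_{s<t}h_s\chi_s$ and $\sum_{s<t}|\xi_s(a)|$ are $o(H_t)$.

\paragraph{Step 3: the noise is negligible on the scale $H_t$.}
Let $V_t=\sum_{s<t}\E_s\norm{\dd u_s}_2^2$. We have
\[
\norm{u_t}_2^2-\norm{u_0}_2^2=2\sum_{s<t}\inner{u_s}{\E_s\dd u_s}+V_t+M_t
\]
for a martingale $M$. Since $u_t$ is bounded along the path, the left side is
$O(1)$ and $\langle M\rangle_t=O(V_t)$. By \eqref{eq:drift}, \eqref{eq:du} and
\eqref{eq:errors}, the sum on the right is $O(H_t)$. Lemma~\ref{lem:mart}(a)
gives $V_t=O(H_t+V_t^{2/3})$, so $V_t=O(H_t)$. By the same lemma, each adapted
sequence of actions $(a_s)$ satisfies
\begin{equation}\label{eq:noise}
\sum_{s<t}\bigl((\dd u_s)(a_s)-\E_s(\dd u_s)(a_s)\bigr)=o(H_t).
\end{equation}

\paragraph{Step 4: the position at a takeover.}
Let $\alpha=(1+\beta)/2$. By \eqref{eq:edges} and \eqref{eq:exponents}, for
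each $\eps>0$ and large $t$,
\begin{equation}\label{eq:dominant}
u_t(a)\ge\alpha+\eps\quad\Longrightarrow\quad a\text{ is dominant}
\quad\Longrightarrow\quad u_t(a)\ge\alpha-\eps .
\end{equation}
Since $H_t\to\infty$, \eqref{eq:vertices} shows that some action is dominant
infinitely often. Since $\pi_t(S)\to1$, we have $I_t\in S$ for large $t$.

We claim that $u_t(I_t)\ge1-\alpha-o(1)$. Fix $\eps<(1-\alpha)/4$ and consider
only large times. When the incumbent was last dominant, its coordinate was at
least $\alpha-\eps$. Suppose that this coordinate then falls below
$1-\alpha-2\eps$ while the action is still incumbent. At the first such time it
exceeds $\eps$, because $\dd u_t\to0$. By \eqref{eq:edges}, another coordinate
then exceeds $\alpha+\eps$. That action is dominant, a contradiction.

Suppose now that $I_t=a$ and $I_{t+1}=b\ne a$. Action $b$ is dominant at time
$t+1$ but not at time $t$, so \eqref{eq:dominant} gives
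$u_{t+1}(b)=\alpha+o(1)$. The claim and \eqref{eq:edges} then give
$u_{t+1}(a)=1-\alpha+o(1)$. Hence
\begin{equation}\label{eq:jump}
u_{t+1}(b)-u_{t+1}(a)=\beta+o(1).
\end{equation}

\paragraph{Step 5: counting takeovers.}
Follow the coordinate of the incumbent:
\begin{equation}\label{eq:telescope}
u_t(I_t)-u_0(I_0)=\sum_{s<t}(\dd u_s)(I_s)
+\sum_{s<t}\bigl(u_{s+1}(I_{s+1})-u_{s+1}(I_s)\bigr).
\end{equation}
The left side is $O(1)$. By \eqref{eq:jump}, the last sum is
$(\beta+o(1))N_t+O(1)$. If $s$ is large and $\chi_s<(1-\alpha)/2$, then
$I_s=\hat A_s$ by \eqref{eq:dominant}. Thus $u_s(I_s)=1+O(\chi_s)$ for all
large $s$. By \eqref{eq:linear}, Step 2 and \eqref{eq:noise}, the first sum in
\eqref{eq:telescope} is
\[
-\frac mK\Bigl(1-\frac1m\Bigr)H_t+o(H_t).
\]
Hence $\beta N_t\sim\frac{m-1}KH_t$, which is (i).

\paragraph{Step 6: recurrence and exponents.}
Fix $a\in S$ and sum \eqref{eq:linear}. By Step 2 and \eqref{eq:noise},
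$\sum_{s<t}h_su_s(a)\sim H_t/m$. Therefore
$\sum_{s<t}h_s\indic{\hat A_s=a}\sim H_t/m$. By \eqref{eq:vertices}, there is a
sequence of times along which $\hat A_s=a$ and $\chi_s\to0$. With
\eqref{eq:dominant}, this proves (ii), and it shows that $\liminf\zeta_t=0$.

By (ii), the greedy action changes infinitely often. At each change the two
largest logits differ by at most $2C_0$, so $\limsup\zeta_t=1/2$. Part (iii)
now follows from \eqref{eq:exponents}. \qed

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

We keep the notation of Appendix~\ref{app:takeover}, and let $\bar u_t(a)$ be
$u_t(a)$ clipped to $[0,1]$.

\paragraph{Step 1: conditional means between stopping times.}
For each $n$, let $\sigma=\sigma_n$ and $\tau=\tau_n$ be bounded stopping times
with $\sigma\le\tau$. Suppose that, almost surely, $\sigma\to\infty$ and
$\log\tau/\log\sigma\to\nu$ for a constant $\nu\ge1$. We show that for
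$a\in S$,
\begin{equation}\label{eq:stopping}
\E[\bar u_\tau(a)\mid\cF_\sigma]-\frac1m
-\nu^{-m/K}\Bigl(\bar u_\sigma(a)-\frac1m\Bigr)\longrightarrow0
\quad\text{in }L^1 .
\end{equation}
For $t\ge\sigma$, put $w_t=u_t(a)-1/m$ and
$P_t=\prod_{\sigma\le s<t}(1-\frac mKh_s)$. The factor $P_{t+1}$ is known at
time $t$, and $P_t\ge\Lambda_\sigma/\Lambda_t$. By \eqref{eq:du} and
\eqref{eq:linear},
\[
M_t:=\frac{w_t}{P_t}-w_\sigma-\sum_{\sigma\le s<t}\frac{\xi_s(a)}{P_{s+1}}
=\sum_{\sigma\le s<t}\frac{\delta_s(a)-\E_s\delta_s(a)}{\Lambda_{s+1}P_{s+1}} .
\]
This is a martingale started at time $\sigma$, with increments bounded by
$2C_0$.

Almost surely, $\sum_{\sigma\le s<\tau}h_s\to\log\nu$, and so
$P_\tau\to\nu^{-m/K}$. By \eqref{eq:vertices} and \eqref{eq:errors},
$\sum_{\sigma\le s<\tau}|\xi_s(a)|\le\eps\log\nu+o(1)$ for every $\eps>0$.
Hence this sum tends to zero. Also $|w_t|\le1$ for large $t$. It follows that
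$\max_{\sigma\le t\le\tau}|M_t|\le\nu+2$ for large $n$.

Let $T$ be the first time at which $|M_t|>\nu+2$. Then $M_{\tau\wedge T}$ is
bounded by $\nu+2+2C_0$ and has mean zero given $\cF_\sigma$. It equals
$M_\tau$ for large $n$, so almost surely
\[
M_{\tau\wedge T}-\nu^{m/K}\Bigl(\bar u_\tau(a)-\frac1m\Bigr)
+\Bigl(\bar u_\sigma(a)-\frac1m\Bigr)\longrightarrow0 .
\]
By bounded convergence this holds in $L^1$. Conditioning on $\cF_\sigma$ proves
\eqref{eq:stopping}.

\paragraph{Step 2: collapse at fixed times.}
Take $\tau=n$. Let $\sigma$ be the first $s\in[n/2,n]$ with
$q_s\le(\log n)^4/n$, or $n$ if there is none. Since $Q_n=O(\log^3n)$, such an
$s$ exists for large $n$. By \eqref{eq:exponents},
$\bar u_\sigma(\hat A_\sigma)\to1$, and $\hat A_\sigma\in S$ for large $n$.
Apply \eqref{eq:stopping} with $\nu=1$, multiply by $\indic{\hat A_\sigma=a}$,
sum over $a\in S$ and take expectations. This gives
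$\E\bar u_n(\hat A_\sigma)\to1$. Hence $\zeta_n\to0$ and $\chi_n\to0$ in
probability, and (i) follows from \eqref{eq:exponents}.

\paragraph{Step 3: the transition law and its equilibrium.}
By Step 2, $\bar u_t(a)-\indic{\hat A_t=a}\to0$ in $L^1$. Substituting this
into \eqref{eq:stopping} with $\sigma=s_n$ and $\tau=t_n$ proves (ii). Taking
$t_n=n$ and $s_n=\lfloor n^{1/\nu}\rfloor$ gives
\[
\limsup_{n\to\infty}\bigl|\Prob(\hat A_n=a)-1/m\bigr|\le\nu^{-m/K}
\qquad(a\in S).
\]
Letting $\nu\to\infty$ shows that $\hat A_n$ is asymptotically uniform on $S$.
Since $\pi_n-e_{\hat A_n}\to0$ in probability, (iii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:mdp}}\label{app:mdp}

\paragraph{Step 1: the process at one state.}
Suppose that $x$ is almost surely visited infinitely often. Number its visits
$t=0,1,\dots$, and let $\cF_t$ be the history up to arrival at $x$ on visit
$t$. An episode ends before the next visit begins, so $\delta_t$ is
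$\cF_{t+1}$-measurable. Returns are bounded, so (A1) holds as in
Lemma~\ref{lem:rules}. By Lemmas~\ref{lem:value} and~\ref{lem:mart}(a), every
action at $x$ is taken infinitely often, and every possible successor of $x$ is
visited infinitely often. Forward induction from the initial states proves the
first assertion.

Let $\mu^\pi(x,a)$ be the action value of a policy $\pi$. The drift formula in
(A2) holds with $\eta_t=\eta$ and $\mu_t=\mu^\pi(x,\cdot)$, where $\pi$ is the
policy used in the episode of visit $t$. Unrolling the Bellman equations gives
\begin{equation}\label{eq:difference}
\begin{aligned}
\mu^*(x,a)-\mu^\pi(x,a)&=\sum_{x'}P^\pi(x'\mid x,a)\,r^\pi(x'),\\
r^\pi(x')&:=\sum_b\pi(b\mid x')\bigl(V^*(x')-\mu^*(x',b)\bigr),
\end{aligned}
\end{equation}
where $P^\pi(x'\mid x,a)$ is the probability of later visiting $x'$.

\paragraph{Step 2: the induction hypothesis.}
We argue backward in the step index. For a reachable state $x'$, let $r_k(x')$
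be the value of $r^\pi(x')$ at its visit number $k$. Assume that every
reachable state $x'$ later than $x$ satisfies
\begin{equation}\label{eq:induction}
r_k(x')=O((1+k)^{-1/3}),\qquad\sum_{k\le n}r_k(x')=O(\log(2+n)).
\end{equation}
If $V^*(x)=0$, all actions at $x$ have optimal value zero, so
\eqref{eq:induction} holds trivially at $x$. If $V^*(x)>0$, it suffices to
verify (A2) and (A3) at $x$, because Theorem~\ref{thm:shape}(ii) then gives
\eqref{eq:induction} there.

By \eqref{eq:difference} and \eqref{eq:induction},
$\mu_t\to\mu^*(x,\cdot)$. For an optimal $a$ with $\pi_t(a)\le1/2$, restricting
to the event $A=a$ and using Jensen's inequality gives
\[
\E_t(\delta_t(a)-\delta_t(b))^2\ge\tfrac14\eta^2\pi_t(a)\mu_t(a)^2 .
\]
Since $\mu_t(a)\to V^*(x)>0$, (A3) holds.

\paragraph{Step 3: the cumulative bias.}
Fix an action $a$ and a later reachable state $x'$. Let $\tilde r_t$ be the
value of $r^\pi(x')$ during the episode of visit $t$ to $x$; it is
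$\cF_t$-measurable. Put
\[
v_t=(1-\pi_t(a))\,\indic{\text{that episode takes $a$ at $x$ and visits $x'$}} .
\]
By \eqref{eq:difference}, $\omega_t$ is the sum of $\E_t[v_t\tilde r_t]$ over
the finitely many pairs $(a,x')$. By Lemma~\ref{lem:mart}(a), it is enough to
show that $\sum_{s<t}v_s\tilde r_s=O(\log(2+Q_t))$.

Let $\Omega_t=2+\sum_{s<t}v_s$. Since $\E_sv_s\le\pi_s(a)(1-\pi_s(a))\le q_s$,
the same lemma gives $\Omega_t=O(1+Q_t)$. Distinct indices $s$ with $v_s>0$
correspond to distinct visit numbers $k$ of $x'$, and then
$\tilde r_s=r_k(x')$. By \eqref{eq:induction}, the visits with
$k\le\Omega_t^3$ contribute $O(\log\Omega_t)$ to the sum. The other visits have
$\tilde r_s=O(1/\Omega_t)$ and total weight at most $\Omega_t$, so they
contribute $O(1)$. This proves (A2) and completes the induction. \qed

\section{Additional results}

\subsection{Fixation when the noise vanishes}\label{app:fixation}

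With deterministic rewards, a group of optimal actions produces no update, and
(A3) fails. The outcome is then different. The following statement is close to
the collapse result of \citet{dang}, and its proof is the classical monopoly
argument for strongly reinforced urns \citep[see][]{davis}. We include it to
show that (A3) cannot be dropped.

\begin{proposition}[Fixation under a group baseline]
Suppose that rewards are deterministic, $m<K$, and the update is
\eqref{eq:group}. Then almost surely $\pi_t\to e_a$ for a random $a\in S$.
\end{proposition}
\begin{proof}
Call a group \emph{mixed} if it contains both optimal and suboptimal actions.
By \eqref{eq:pairs}, optimal logits change only at mixed groups. There, each
sampled optimal action gains at least a constant $c>0$, and the other optimal
logits stay fixed. By Lemma~\ref{lem:value}, which does not use (A3), there are
infinitely many mixed groups and $\pi_t(S)\to1$.

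Given the past and which members of a group are optimal, those members are
independent draws from the current policy conditioned on $S$. Fix $t$, and let
$a$ be the most probable optimal action at time $t$. After $i$ further mixed
groups whose only optimal action is $a$, its probability conditioned on $S$ is
at least $(1+me^{-ci})^{-1}$. Given $\cF_t$, no other optimal action ever
appears in a later mixed group with probability at least
\[
p:=\prod_{i\ge0}(1+me^{-ci})^{-n}>0 .
\]
On that event $\pi_s\to e_a$. The conditional probability of fixation is thus
at least $p$ at every time, and L\'evy's zero--one law completes the proof.
\end{proof}

For a deterministic verifier that accepts several answers and rejects at least
one, the baseline therefore decides the long-run outcome. GRPO settles on one
correct answer, whereas plain REINFORCE returns to each of them infinitely
often.

\end{document}
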